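# A Short Proof of the Characterization of Linear Convergence for $\ell^1$-Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grasmair, Haltmeier, and Scherzer have shown that $\ell^1$-Tikhonov regularization in Hilbert spaces converges linearly if and only if a source condition and a restricted injectivity condition hold. Their proof of necessity obtains a source element as a limit and then corrects it by means of a finite dimensional duality argument. We give a proof that needs neither step. By Bessel's inequality, a linear rate bounds the number of non-zero coefficients of the regularized solutions, so the exact solution is sparse. For a sparse and unique $\ell^1$-minimizing solution, one projection onto a closed convex set then yields the strong source condition for all indices at once. The proof uses only elementary Hilbert space theory. It also shows that sparsity together with uniqueness is a further equivalent condition.

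**Key words.** $\ell^1$-Regularization, Sparsity, Source Condition, Convergence Rates, Converse Results.

**AMS subject classifications.** 65J20; 65J22; 47A52

## 1 Introduction

Let $\mathbf A$ be a bounded linear operator between Hilbert spaces, and suppose that a solution $x^\dagger$ of

$$\mathbf Ax=y^\dagger \tag{1.1}$$

is to be recovered from data $y$ with $\|y-y^\dagger\|\le\delta$. When $x^\dagger$ is expected to have few non-zero coefficients in an orthonormal basis $(\phi_\lambda)_{\lambda\in\Lambda}$, a common approximation is a minimizer $x_\alpha$ of

$$\mathrm T_{\alpha,y}(x):=\|\mathbf Ax-y\|^2+\alpha\mathrm R(x),\qquad \mathrm R(x):=\sum_{\lambda\in\Lambda}|\langle\phi_\lambda,x\rangle| . \tag{1.2}$$

The method *converges linearly* if the choice $\alpha=C\delta$ leads to an estimate $\|x_\alpha-x^\dagger\|\le c\delta$.

Building on [2, 11], Grasmair, Haltmeier, and Scherzer [12, Theorem 4.7] characterized linear convergence by the *source condition* $\mathbf A^*\eta\in\partial\mathrm R(x^\dagger)$ together with injectivity of $\mathbf A$ on a finite dimensional space determined by $\eta$. They also showed that $\eta$ can then be chosen with $|\langle\phi_\lambda,\mathbf A^*\eta\rangle|<1$ outside the support of $x^\dagger$. The difficult direction is necessity, which they prove in four steps:

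(a) A convergence theorem from [11] shows that the regularized solutions converge in norm.

(b) A weak limit of rescaled residuals is a source element, because $\partial\mathrm R$ is maximal monotone.

(c) A dual pair of finite dimensional optimization problems provides a second element, which satisfies the strict inequalities on a given finite index set.

(d) A suitable convex combination of the two elements satisfies them on all of the complement of the support.

The construction in (c) and (d) is also used in the later extension [4].

In finite dimensions, step (c) says that the uniqueness criterion of Fuchs [9] is necessary. For partial Fourier matrices this had been shown by a separation argument in [3]. Further proofs for general matrices are given in [8, Section 4.4] and [13, 14], and a particularly short one, based on polyhedral convex analysis, is due to Gilbert [10]. The relation to sharp minima is studied in [5]. All these arguments are finite dimensional. In a proof of the Hilbert space theorem they can replace (c), but they leave (a), (b), and (d) in place. In infinite dimensions, Flemming [6] derived rates for non-injective operators under source-type assumptions. Flemming and Gerth [7] showed that such assumptions hold automatically for injective operators, and they asked whether injectivity can be dropped.

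In this paper we replace the four steps by two short lemmas and the extraction of one weakly convergent subsequence. The point is that the convergence rate need not be used for constructing a source element. It is enough to deduce from it that $x^\dagger$ is sparse (Lemma 4.1). Sparsity and uniqueness then give the final source element directly (Lemma 4.3). No duality theorem, polyhedral theory, monotone operator theory, or reduction to finitely many indices is required. Theorem 4.4 contains the full statement of [12, Theorem 4.7], and its proof relies on none of the works cited above.

## 2 Notational Preliminaries

Throughout, $X$ and $Y$ are real separable Hilbert spaces, $\mathbf A\colon X\to Y$ is bounded and linear, and $(\phi_\lambda)_{\lambda\in\Lambda}$ is an orthonormal basis of $X$. We fix $x^\dagger\in X$ and put $y^\dagger:=\mathbf Ax^\dagger$. The numbers $\alpha$ and $\delta$ are always positive.

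We write $x(\lambda):=\langle\phi_\lambda,x\rangle$ and $\operatorname{supp}(x):=\{\lambda: x(\lambda)\ne0\}$, and we call $x$ *sparse* if its support is finite. For $\Omega\subset\Lambda$, let $X_\Omega$ be the closed span of $\{\phi_\lambda:\lambda\in\Omega\}$ and $\pi_\Omega$ the orthogonal projection onto it. We say that $x^\dagger$ is the *unique $\mathrm R$-minimizing solution* of (1.1) if $\mathrm R(x^\dagger)<\infty$ and $\mathrm R(z)>\mathrm R(x^\dagger)$ for every other solution $z$. Remark 4.6 shows that the finiteness requirement does not restrict the theorem. The subdifferential of $\mathrm R$ is

$$\partial\mathrm R(x)=\bigl\{\xi\in X:\ |\xi(\lambda)|\le1\text{ on }\Lambda,\ \ \xi(\lambda)=\operatorname{sign}x(\lambda)\text{ on }\operatorname{supp}(x)\bigr\}.$$

We use two standard facts.

*Compactness.* The functional $\mathrm R$ is weakly lower semi-continuous, being the supremum of its finite partial sums, and $\|x\|\le\mathrm R(x)$. Hence, for $0\le r<\infty$, every sequence in

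$$B_r:=\{x\in X:\mathrm R(x)\le r\}$$

has a subsequence converging weakly to an element of $B_r$. In particular $\mathrm T_{\alpha,y}$ has a minimizer, since it is weakly lower semi-continuous and a minimizing sequence eventually lies in some $B_r$.

*Separation.* Let $K$ be a non-empty closed convex subset of a Hilbert space and $p\notin K$. If $q$ is the point of $K$ nearest to $p$, then $n:=p-q$ satisfies

$$\langle n,k\rangle\le\langle n,q\rangle=\langle n,p\rangle-\|n\|^2<\langle n,p\rangle\qquad\text{for all }k\in K. \tag{2.1}$$

## 3 Sufficient Conditions

We begin with the derivation of the rate from the following assumption, which is [12, Condition 3.8].

*Condition* 3.1. There is an element $\eta\in Y$ with these properties:

(1) *Source condition:* $\mathbf A^*\eta\in\partial\mathrm R(x^\dagger)$.

(2) *Restricted injectivity:* $\mathbf A$ is injective on $X_\Gamma$, where $\Gamma:=\{\lambda:|(\mathbf A^*\eta)(\lambda)|=1\}$.

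This direction contains no new idea. We use the Bregman distance estimate of [2] and the splitting of the error from [11, 12], and shorten the computation by completing a square.

**Proposition 3.2.** *Suppose that Condition 3.1 holds, and let $C>0$. Then there is $c>0$ such that $\|x_\alpha-x^\dagger\|\le c\delta$ whenever $\|y-y^\dagger\|\le\delta$, $\alpha=C\delta$, and $x_\alpha$ minimizes $\mathrm T_{\alpha,y}$.*

*Proof.* Put $\xi:=\mathbf A^*\eta$. Its coefficients are square summable, so $\Gamma$ is finite and there is $m\in[0,1)$ with $|\xi(\lambda)|\le m$ for $\lambda\notin\Gamma$. Therefore

$$D(x):=\mathrm R(x)-\langle\xi,x\rangle=\sum_{\lambda\in\Lambda}\bigl(|x(\lambda)|-\xi(\lambda)x(\lambda)\bigr)\ge(1-m)\|\pi_{\Lambda\setminus\Gamma}x\| .$$

Moreover, $D(x^\dagger)=0$ and $x^\dagger\in X_\Gamma$.

Let $w:=y-y^\dagger-\alpha\eta/2$, so that $\|w\|\le b\delta$ with $b:=1+C\|\eta\|/2$. Expanding the square shows that

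$$\mathrm T_{\alpha,y}(x)=\|\mathbf A(x-x^\dagger)-w\|^2+\alpha D(x)+\alpha\langle\eta,y\rangle-\tfrac14\alpha^2\|\eta\|^2 .$$

Write $h:=x_\alpha-x^\dagger$ and $v:=\pi_{\Lambda\setminus\Gamma}h=\pi_{\Lambda\setminus\Gamma}x_\alpha$. From $\mathrm T_{\alpha,y}(x_\alpha)\le\mathrm T_{\alpha,y}(x^\dagger)$ we obtain

$$\|\mathbf Ah-w\|^2+\alpha(1-m)\|v\|\le\|w\|^2\le b^2\delta^2 .$$

Thus $\|\mathbf Ah\|\le2b\delta$ and $\|v\|\le b^2\delta/(C(1-m))$. As $\mathbf A$ is injective on the finite dimensional space $X_\Gamma$, there is $M$ with $\|u\|\le M\|\mathbf Au\|$ for $u\in X_\Gamma$. Taking $u=h-v$ gives

$$\|h\|\le M\|\mathbf Ah\|+(1+M\|\mathbf A\|)\|v\|\le\Bigl(2Mb+\frac{(1+M\|\mathbf A\|)\,b^2}{C(1-m)}\Bigr)\delta .\qquad\square$$

## 4 Necessary Conditions

For the converse we only need exact data. The first lemma shows that a linear rate of the residuals forces sparsity. Bounding the size of the support by the residual is a known device in the statistical analysis of the Lasso (see [1, Appendix B]).

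**Lemma 4.1.** *For $k\in\mathbb N$ let $x_k$ minimize $\mathrm T_{1/k,y^\dagger}$, and suppose that $\|\mathbf Ax_k-y^\dagger\|\le c/k$ for all $k$. Then every weak limit of a subsequence of $(x_k)$ is sparse.*

*Proof.* For $\lambda\in\operatorname{supp}(x_k)$, the function $t\mapsto\mathrm T_{1/k,y^\dagger}(x_k+t\phi_\lambda)$ is differentiable at its minimizer $t=0$. Hence $|\langle\phi_\lambda,\mathbf A^*(\mathbf Ax_k-y^\dagger)\rangle|=1/(2k)$, and Bessel's inequality yields

$$|\operatorname{supp}(x_k)|\le4k^2\|\mathbf A^*(\mathbf Ax_k-y^\dagger)\|^2\le4c^2\|\mathbf A\|^2 .$$

If a subsequence converges weakly to $\bar x$, then every finite subset of $\operatorname{supp}(\bar x)$ is contained in $\operatorname{supp}(x_k)$ for some $k$. So $|\operatorname{supp}(\bar x)|\le4c^2\|\mathbf A\|^2$ as well. $\square$

The second lemma leads from sparsity and uniqueness to the following assumption, which is [12, Condition 4.3].

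*Condition* 4.2. With $\Omega:=\operatorname{supp}(x^\dagger)$, these properties hold:

(1) *Strong source condition:* Some $\hat\eta\in Y$ satisfies $\mathbf A^*\hat\eta\in\partial\mathrm R(x^\dagger)$ and $|(\mathbf A^*\hat\eta)(\lambda)|<1$ for all $\lambda\notin\Omega$.

(2) $\mathbf A$ is injective on $X_\Omega$.

The proof starts, as in [8, 12], from the null space inequality (4.1), and like [3] it uses separation. The simplification comes from the set that is separated, which is an image of the cylinder $X_\Omega+B_1$. The lines in this cylinder produce the equalities on $\Omega$, and the points $\pm\phi_\lambda$ produce the strict inequalities elsewhere.

**Lemma 4.3.** *If $x^\dagger$ is sparse and is the unique $\mathrm R$-minimizing solution of (1.1), then Condition 4.2 holds.*

*Proof.* Put $\sigma:=\sum_{\lambda\in\Omega}\operatorname{sign}(x^\dagger(\lambda))\,\phi_\lambda$, and let $h\in\ker(\mathbf A)\setminus\{0\}$. Since $\Omega$ is finite, we have for small $t>0$

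$$\mathrm R(x^\dagger)<\mathrm R(x^\dagger-th)=\mathrm R(x^\dagger)-t\langle\sigma,h\rangle+t\,\mathrm R(\pi_{\Lambda\setminus\Omega}h),$$

where the last term may be infinite. Thus

$$\langle\sigma,h\rangle<\mathrm R(\pi_{\Lambda\setminus\Omega}h)\qquad\text{for all }h\in\ker(\mathbf A)\setminus\{0\}. \tag{4.1}$$

For $h\in X_\Omega$ the right hand side vanishes, and the inequality cannot hold for both $h$ and $-h$. So $\mathbf A$ is injective on $X_\Omega$.

Now define

$$Z:=X_\Omega+B_1,\qquad \mathbf L\colon X\to Y\times\mathbb R,\quad \mathbf Lh:=(\mathbf Ah,\langle\sigma,h\rangle).$$

The convex set $\mathbf L(Z)$ is closed. Indeed, let $\mathbf Lu_j+\mathbf Lv_j\to p$ with $u_j\in X_\Omega$ and $v_j\in B_1$. Along a subsequence, $v_j\rightharpoonup v\in B_1$ and hence $\mathbf Lu_j\rightharpoonup p-\mathbf Lv$. This limit belongs to the finite dimensional space $\mathbf L(X_\Omega)$, so $p\in\mathbf L(Z)$.

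Every $h\in Z$ satisfies $\mathrm R(\pi_{\Lambda\setminus\Omega}h)\le1$, so (4.1) shows that $(0,1)\notin\mathbf L(Z)$. By (2.1) there is $n=(-\theta,\kappa)\in Y\times\mathbb R$ with

$$-\langle\theta,\mathbf Ah\rangle+\kappa\langle\sigma,h\rangle<\kappa\qquad\text{for all }h\in Z.$$

The choice $h=0$ gives $\kappa>0$. With $\hat\eta:=\theta/\kappa$ we arrive at

$$\langle\sigma-\mathbf A^*\hat\eta,h\rangle<1\qquad\text{for all }h\in Z. \tag{4.2}$$

For $\lambda\in\Omega$ we may insert $h=t\phi_\lambda$ with any $t\in\mathbb R$, which forces $(\mathbf A^*\hat\eta)(\lambda)=\sigma(\lambda)=\operatorname{sign}x^\dagger(\lambda)$. For $\lambda\notin\Omega$ we insert $h=\pm\phi_\lambda$ and obtain $|(\mathbf A^*\hat\eta)(\lambda)|<1$. $\square$

We can now prove the main result. The equivalence of Items 1–4 is [12, Theorem 4.7], and Item 5 is added by the present proof.

**Theorem 4.4.** *For $x^\dagger\in X$ and $y^\dagger=\mathbf Ax^\dagger$, the following are equivalent:*

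(1) *Condition 4.2 holds.*

(2) *Condition 3.1 holds.*

(3) *For each $C>0$ there is $c^{(1)}>0$ such that*
$$\|x_\alpha-x^\dagger\|\le c^{(1)}\delta$$
*for all $\delta>0$, all $y$ with $\|y-y^\dagger\|\le\delta$, and all minimizers $x_\alpha$ of $\mathrm T_{\alpha,y}$ with $\alpha=C\delta$.*

(4) *The element $x^\dagger$ is the unique $\mathrm R$-minimizing solution of (1.1), and for each $C>0$ there is $c^{(2)}>0$ such that*
$$\|\mathbf Ax_\alpha-y^\dagger\|\le c^{(2)}\delta$$
*for all $\delta$, $y$, and $x_\alpha$ as in Item 3.*

(5) *The element $x^\dagger$ is sparse and is the unique $\mathrm R$-minimizing solution of (1.1).*

*Proof.* The implication $5\Rightarrow1$ is Lemma 4.3. For $1\Rightarrow2$ take $\eta=\hat\eta$, for which $\Gamma=\Omega$. The implication $2\Rightarrow3$ is Proposition 3.2. For the remaining two implications, choose a minimizer $x_k$ of $\mathrm T_{1/k,y^\dagger}$ for each $k\in\mathbb N$. The estimates in Items 3 and 4 apply to it with $C=1$, $\delta=1/k$, and $y=y^\dagger$.

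$3\Rightarrow4$. The residual estimate follows from the boundedness of $\mathbf A$. Since $x_k\to x^\dagger$, Lemma 4.1 then shows that $x^\dagger$ is sparse, and in particular $\mathrm R(x^\dagger)<\infty$. Let $z$ be a solution of (1.1) with $\mathrm R(z)\le\mathrm R(x^\dagger)$, and put $z_k:=x_k+(z-x^\dagger)/2$. For large $k$ we have $x_k(\lambda)/x^\dagger(\lambda)\ge1/2$ on the finite set $\operatorname{supp}(x^\dagger)$, and therefore

$$\mathrm R(z_k)\le\mathrm R\bigl(x_k-\tfrac12x^\dagger\bigr)+\tfrac12\mathrm R(z)=\mathrm R(x_k)-\tfrac12\mathrm R(x^\dagger)+\tfrac12\mathrm R(z)\le\mathrm R(x_k).$$

As $\mathbf Az_k=\mathbf Ax_k$, the element $z_k$ also minimizes $\mathrm T_{1/k,y^\dagger}$. Item 3 gives $z_k\to x^\dagger$, so $z-x^\dagger=2(z_k-x_k)\to0$. Hence $z=x^\dagger$.

$4\Rightarrow5$. The inequality $\mathrm T_{1/k,y^\dagger}(x_k)\le\mathrm T_{1/k,y^\dagger}(x^\dagger)$ implies $\mathrm R(x_k)\le\mathrm R(x^\dagger)$. So a subsequence converges weakly to some $\bar x$ with $\mathrm R(\bar x)\le\mathrm R(x^\dagger)$. The residual estimate gives $\mathbf A\bar x=y^\dagger$, and uniqueness gives $\bar x=x^\dagger$. By Lemma 4.1, $x^\dagger$ is sparse. $\square$

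*Remark* 4.5. In [12], Item 4 is printed with minimizers of $\mathrm T_{\alpha,y^\dagger}$ in place of $\mathrm T_{\alpha,y}$. The proof covers both versions: Item 3 yields the estimate for noisy data, while $4\Rightarrow5$ uses it only for exact data.

*Remark* 4.6. The theorem is unchanged if $\mathrm R$-minimizing solutions are allowed to have $\mathrm R(x^\dagger)=\infty$, because the residual estimate in Item 4 excludes this case. Differentiating $t\mapsto\mathrm T_{1/k,y^\dagger}(tx_k)$ at $t=1$ gives

$$\mathrm R(x_k)=2k\langle y^\dagger-\mathbf Ax_k,\mathbf Ax_k\rangle\le2c^{(2)}\bigl(\|y^\dagger\|+c^{(2)}\bigr).$$

A subsequence of $(x_k)$ therefore converges weakly to a solution of (1.1) at which $\mathrm R$ is finite.

## 5 Application to Compressed Sensing

By Item 5, any criterion for exact recovery of a sparse element is also a criterion for linear convergence, in finite or infinite dimensions. We record this for the null space property (see [8, Section 4.1]).

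**Corollary 5.1.** *Let $x^\dagger$ have finite support $\Omega$, and suppose that $\mathrm R(\pi_\Omega h)<\mathrm R(\pi_{\Lambda\setminus\Omega}h)$ for all $h\in\ker(\mathbf A)\setminus\{0\}$. Then all statements of Theorem 4.4 hold.*

*Proof.* For every such $h$, the triangle inequality gives
$$\mathrm R(x^\dagger+h)\ge\mathrm R(x^\dagger)-\mathrm R(\pi_\Omega h)+\mathrm R(\pi_{\Lambda\setminus\Omega}h)>\mathrm R(x^\dagger).$$
Thus Item 5 holds. $\square$

For injective $\mathbf A$ the hypothesis on the kernel is void, and we recover, in the Hilbert space setting, the linear rate with a-priori parameter choice from [7, Corollary 2]. For finite $\Lambda$ every element is sparse, and the equivalence of Items 1 and 5 becomes the uniqueness criterion for basis pursuit treated in [10, 12, 14]. The separation argument gives no explicit bound on $\|\hat\eta\|$, so it does not replace the uniform constants derived from the restricted isometry property in [12, Section 5].
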